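\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\GG}{\mathscr{G}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title[Closable operators, Gaussian kernels, and networks]
{Closable operators, Gaussian kernels, and feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

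\begin{abstract}
We study when a map $f$ induces a closable operator $K_x\mapsto L_{f(x)}$
for translation invariant kernels whose spectral densities have Gaussian or
faster decay. Among entire maps of order less than one whose range has positive
measure, in all dimensions, only the affine bijections do so. The conclusion
fails at order one, for slower spectral decay, and without the condition on the
range. For Gaussian kernels we also find all maps for which the kernel functions
lie in the domain of the adjoint.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A feedforward Neural Network (NN), or one step of a dynamical system, is a
nonlinear map $f:X\to Y$. After a choice of positive definite kernels $K$ on $X$
and $L$ on $Y$, it becomes a linear operator $T_f:K_x\mapsto L_{f(x)}$ between
reproducing kernel Hilbert spaces. Jorgensen, Song and Tian
\cite[Theorems 2.6 and 2.8]{JST} show that $L(f(\cdot),y)\in\HH_K$ exactly when
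$L_y\in\dom(T_f^*)$, and they state that this holds for every $y$ exactly when
$T_f$ is closable. Their criteria leave open which maps $f$ have these
properties. Our purpose is to obtain explicit conditions on $f$, for a class of
kernels that includes all Gaussian kernels. We shall also see that the two
properties are not equivalent: closability is strictly weaker.

Much is known when $T_f$ is \emph{bounded}. Boundedness forces $f$ to be affine
on the Fock space \cite{CMS}, on the Paley--Wiener space \cite{CCG}, and for the
Gaussian and many other analytic kernels \cite{IIS,GAJ}. Ishikawa
\cite{Ish23,Ish26} has extended this to general spaces of entire functions; see
also \cite{CMP}. Because of this rigidity, several algorithms assume only that the
composition (Koopman) operator $T_f^*$ is densely defined, i.e., that $T_f$ is
closable \cite{GAJ,IHIK}. The rigidity proofs rest on a norm bound for $T_f$,
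which is then unavailable, and the difficulty of deciding closability is pointed
out in \cite{GM}. We know of no earlier rigidity theorem for closable $T_f$ with
Gaussian kernels.

Our main result, Theorem \ref{thm:main}, shows that closability alone forces $f$
to be affine, if $f$ is entire of order less than one and its range has positive
measure. This covers every polynomial self-map of $\R^d$ whose Jacobian is not
identically zero. Unless $f$ is a polynomial of degree at most two, the domain of
$T_f^*$ is in fact $\{0\}$. The theorems for bounded operators need no growth
condition on $f$. Here one is unavoidable, since there are non-affine maps of
exponential type with $T_f$ closable (Theorem \ref{thm:sharp}). For Gaussian
kernels, Theorem \ref{thm:sections} settles the condition
$L(f(\cdot),y)\in\HH_K$ for arbitrary $f$. Networks are treated in
Section \ref{sec:nn}.

\section{Nonlinear maps, and reproducing kernel Hilbert spaces (RKHS)}

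In this section we state and prove the main theorem. The proof uses the growth
of the functions in the RKHS away from the real subspace.

\textbf{Conventions.} Our RKHSs consist of real valued functions. An entire
function or map $F$ has \emph{order at most} $q$ if $\log|F(z)|\le R^{q+o(1)}$
for $|z|\le R$, as $R\to\infty$. Estimates of this form are unchanged when $R$ is
replaced by a constant multiple. An entire map is \emph{real} if it takes real
points to real points. We shall twice use the polydisc form of Hadamard's three
circles theorem: if $|F|\le M$ on finitely many polydiscs centered at $0$, then
$|F|\le M$ on the polydisc whose radii are the geometric means of their radii.

\begin{defn}
A kernel $K$ on $\R^d$ is \emph{sub-Gaussian} if
\[
K(x,x')=\int_{\R^d}e^{i(x-x')\cdot\xi}\,k(\xi)\,d\xi,
\]
where the spectral density $k$ is even and continuous, and
$0<k(\xi)\le Ce^{-c|\xi|^2}$ for some $c,C>0$.
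\end{defn}

The space $\HH_K$ consists of the real functions
$g(x)=\int e^{ix\cdot\xi}\varphi(\xi)\,d\xi$ with
$\|g\|^2=\int|\varphi|^2/k<\infty$. By the Schwarz inequality and the
Riemann--Lebesgue lemma, each such $g$ tends to $0$ at infinity in $\R^d$, and
extends to a real entire function with
\begin{equation}\label{eq:tube}
|g(z)|\le C_g\,e^{\kappa|\im z|^2},\qquad z\in\CC^d .
\end{equation}
Here $C_g=C\|g\|$, and $C,\kappa$ depend only on $K$. We write $\GG_d$ for the
class of all real entire functions that tend to $0$ at infinity in $\R^d$ and
satisfy an estimate \eqref{eq:tube}. Since $k>0$, the space $\HH_K$ separates the
points of $\CC^d$, and the functionals $g\mapsto g(z)$ and
$g\mapsto v\cdot\nabla g(z)$, $v\ne0$, are continuous and nonzero. So no dense
subspace is annihilated by one of these functionals, and every dense subspace
separates points.

Fix sub-Gaussian kernels $K$ on $\R^d$ and $L$ on $\R^m$, and a nonempty
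connected open set $X\subset\R^d$. By analyticity, restriction to $X$ identifies
$\HH_K$ with the RKHS of $K|_{X\times X}$. The vectors $K_x$ are linearly
independent, so every $f:X\to\R^m$ gives a densely defined operator
\[
T_f:\operatorname{span}\{K_x\}_{x\in X}\to\HH_L,\qquad T_fK_x=L_{f(x)} .
\]
The next lemma combines \cite[Corollary 2.7]{JST} with the usual criterion for
closability.

\begin{lem}
We have $\dom(T_f^*)=\DD_f:=\{g\in\HH_L:g\circ f\in\HH_K\}$, and $T_f$ is
closable if and only if $\DD_f$ is dense in $\HH_L$.
\end{lem}

\begin{problem*}
Decide from $f$ itself whether $\DD_f$ is dense.
\end{problem*}

\begin{thm}\label{thm:main}
Let $K$ and $L$ be sub-Gaussian, and let $f:X\to\R^m$.
\begin{enumerate}
\item If $T_f$ is closable, then $f$ is real analytic.
\item Suppose that $f(X)$ has positive Lebesgue measure, and that $f$ extends to
an entire map of order less than one. Then
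\begin{equation}\label{eq:main}
\begin{gathered}
T_f\text{ is closable}\\
\Updownarrow\\
d=m,\text{ and }f(x)=Ax+b\text{ with }A\text{ invertible.}
\end{gathered}
\end{equation}
Moreover, $\dom(T_f^*)=\{0\}$ unless $f$ is a polynomial of degree at most two.
\item If $m=1$, then \eqref{eq:main} holds for every function $f$.
\end{enumerate}
\end{thm}

\textbf{Plan of the proof.} For $g\in\DD_f$, both $g$ and $g\circ f$ satisfy
\eqref{eq:tube}. We merge the two estimates into one for $g(f(z)+s)$. The
nonlinearity of $f$ then produces long complex discs, in real directions, on
which $g$ grows slowly. This forces $g=0$, or else a bound for the exponential
type of $g$ along a fixed line. Either conclusion rules out density.

\subsection{Estimates on complex lines}

\begin{lem}\label{lem:two}
Let $h$ be entire on $\CC$, with $|h|\le1$ on $[-\rho,\rho]$ and $|h|\le e^E$ on
$|\lambda|\le\rho$, where $E\ge0$. Then $\log|h(\lambda)|\le2E|\im\lambda|/\rho$
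for $|\lambda|\le\rho/2$.
\end{lem}

\begin{proof}
Apply the two constants theorem in a half disc. The harmonic measure of the arc
at $\lambda$ is
$\frac2\pi\arctan\frac{2\rho|\im\lambda|}{\rho^2-|\lambda|^2}
\le2|\im\lambda|/\rho$.
\end{proof}

\begin{lem}\label{lem:long}
Let $g\in\GG_m$. Suppose there are unit vectors $u_j\in\R^m$, and positive
numbers $\rho_j\to\infty$ and $E_j=o(\rho_j)$, such that
\[
\log|g(w+\lambda u_j)|\le E_j\qquad(w\in\R^m,\ |w|\le1,\ |\lambda|\le\rho_j).
\]
Then $g=0$.
\end{lem}

\begin{proof}
We may assume that $|g|\le1$ on $\R^m$ and that $u_j\to u$. By
Lemma \ref{lem:two}, $|g(w+\lambda u)|\le1$ for all $\lambda\in\CC$. So this
function of $\lambda$ is constant, and it is zero by the decay on $\R^m$. Thus
$g$ vanishes on a real ball.
\end{proof}

\begin{lem}\label{lem:type}
Let $\DD\subset\HH_L$ be a subspace. Suppose there are $w,a\in\R^m$, $a\ne0$, and
$\tau\ge0$, such that each $g\in\DD$ satisfies
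$g(w+\lambda a)=O(e^{\tau|\lambda|})$ on $\CC$. Then $\DD$ is not dense.
\end{lem}

\begin{proof}
Lemma \ref{lem:two}, with $\rho\to\infty$, gives
$|g(w+\lambda a)|\le C\|g\|e^{2\tau|\im\lambda|}$ for $g\in\DD$, with $C$
independent of $g$. This passes to the closure of $\DD$. But if $\ell$ is the
spectral density of $L$, then $L_w(w+ita)=\int e^{-ta\cdot\xi}\ell(\xi)\,d\xi$
grows faster than any exponential in $t$, since $\ell>0$.
\end{proof}

\subsection{Analyticity, and the case when \texorpdfstring{$m=1$}{m=1}}

We use two classical results. Rad\'o's theorem says that a continuous function
which is holomorphic off its zero set is holomorphic. P\'olya's theorem
\cite{Pol} says that if $g,\gamma$ are entire on $\CC$, $\gamma$ is not a
polynomial, and $g\circ\gamma$ has finite order, then $g$ has order zero. Our use
of the latter follows the treatment of band-limited functions in \cite{CCG}.

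\begin{proof}[Proof of Theorem \ref{thm:main} (1) and (3)]
First, the upward implication in \eqref{eq:main} always holds. Indeed, the
functions with compactly supported $L^2$ Fourier transform are dense in $\HH_L$,
belong to $\HH_K$, and are preserved by affine bijections.

Now let $\DD_f$ be dense, and let $x_j\to x$ in $X$. Then
$g(f(x_j))\to g(f(x))$ for $g\in\DD_f$. If a subsequence of $f(x_j)$ tended to
infinity, all these $g$ would vanish at $f(x)$, which is impossible. Any finite
limit point equals $f(x)$, since $\DD_f$ separates points. So $f$ is continuous.
Choose $g_1,\dots,g_m\in\DD_f$ with independent gradients at $f(x)$. They form an
analytic chart there, and each $g_i\circ f$ is analytic. This proves (1).

Let $m=1$, $x\in X$ and $0\ne v\in\R^d$. For $g\in\DD_f$, the germ
$t\mapsto g(f(x+tv))$ extends to some $G_g\in\GG_1$, with a constant $\kappa$
independent of $g$. Let $\Omega\subset\CC$ be the open set of points near which
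there is a holomorphic $\gamma$ with $g\circ\gamma=G_g$ for all $g\in\DD_f$. Such
a $\gamma$ is unique, so it is holomorphic on $\Omega$. Also $0\in\Omega$, and
$\gamma(t)=f(x+tv)$ near $0$.

Suppose that $\Omega\ni t_j\to t_*\in\partial\Omega$ and $\gamma(t_j)\to w\in\CC$.
Choose $g\in\DD_f$ with $g'(w)\ne0$, and invert it near $w$. Then
$g^{-1}\circ G_g$ is holomorphic in a disc about $t_*$, and agrees with $\gamma$
near $t_j$ for large $j$. The identity theorem gives $t_*\in\Omega$, which is
false. Hence $|\gamma|\to\infty$ at each $t_*\in\partial\Omega$. By Rad\'o's
theorem, $1/\gamma$, extended by zero, is holomorphic and nonconstant near $t_*$.
So $\gamma$ takes all large values on a bounded set. Every $g\in\DD_f$ is then
bounded on $\CC$, hence zero. This contradiction shows that $\Omega=\CC$.

If $\gamma$ is not a polynomial, then $\DD_f=\{0\}$ by P\'olya's theorem and
Lemma \ref{lem:long}. If $\deg\gamma\ge2$, each $w\in\CC$ equals $\gamma(t)$ with
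$|t|^2\le C(1+|w|)$, and Lemma \ref{lem:type} contradicts density. If $\gamma$ is
constant, all $g\in\DD_f$ vanish at $f(x)$, since $G_g$ tends to $0$. So $f$ is
affine and nonconstant on every segment in $X$. Hence $f$ is affine, $d=1$, and
(3) follows.
\end{proof}

\subsection{Adding a translation}

The next lemma is a quantitative special case of the Bernstein--Siciak cross
theorem \cite{Sic}. We include the short proof.

\begin{lem}\label{lem:cross}
Let $F(z,s)$ be entire on $\CC^n\times\CC^{n'}$, let $0<\delta\le R$, and set
$\Lambda=\log(6R/\delta)$. Suppose that $|F|\le e^E$ on the two sets
\[
\{|z|\le R,\ |s|\le\delta\},\qquad\{z\in\R^n,\ |z|\le R,\ |s|\le6R\}.
\]
Then $|F|\le2e^E$ for $|z|\le R/(4\Lambda)$, $|s|\le R$. In particular, if the
hypothesis holds for large $R$ with $E=R^{2+o(1)}$ and $\delta=R^{-\nu}$, for a
fixed $\nu\ge0$, then $F$ has order at most $2$.
\end{lem}

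\begin{proof}
Write $F=\sum_jF_j$, with $F_j$ homogeneous of degree $j$ in $s$. Let
$|z|,|s|\le R$. Cauchy's estimates give $|F_j|\le e^E6^{-j}e^{j\Lambda}$, and
$|F_j|\le e^E6^{-j}$ if $z$ is real. Now let $z=x+iy$, $y\neq0$, with
$|z|\le R/(4\Lambda)\le R/4$. Apply Lemma \ref{lem:two}, with $\rho=R/2$, to
$\lambda\mapsto e^{-E}6^jF_j(x+\lambda y/|y|,s)$ at $\lambda=i|y|$. We get
$|F_j(z,s)|\le e^E(e/6)^j$, and we sum over $j$.
\end{proof}

\begin{lem}\label{lem:shift}
Let $g\in\GG_m$, and let $f:\CC^d\to\CC^m$ be a real entire map of order less
than $\beta$, where $0<\beta<1$. Suppose that $Df$ has rank $m$ somewhere, and
that $g\circ f$ has order at most $2$. Then
\[
\log|g(f(z)+s)|\le R^{2+o(1)}\qquad(|z|\le R^{1-\beta},\ |s|\le R).
\]
In particular, if $f$ is a polynomial, then $g(f(z)+s)$ has order at most $2$ in
$(z,s)$.
\end{lem}

\begin{proof}
Choose an $m\times m$ block of $Df$ whose determinant $J$ is nonzero at some
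$z_0$. Choose $\alpha<\beta$ larger than the order of $f$, and set
$M=\exp(R^\alpha)$. For large $R$, the quantities $\|Df\|$, $\|D^2f\|$ and $|J|$
are at most $M$ on $|z|\le5R$. Let $E=R^{2+o(1)}$ bound $\log|g\circ f|$ on
$|z|\le3R$.

Let $|z|\le2R$ and $J(z)\ne0$. The least singular value $\sigma$ of the block at
$z$ is at least $|J(z)|M^{1-m}$. On the ball of radius $\sigma/(2M)\le1/2$ about
$z$, the block differs from its value at $z$ by at most $\sigma/2$. By the
contraction principle, the image of this ball contains the ball about $f(z)$ of
radius $\sigma^2/(4M)\ge|J(z)|^2M^{-2m}$. Expand $F(z,s)=g(f(z)+s)=\sum_jF_j$ as
in the previous proof. Cauchy's estimates give
\begin{equation}\label{eq:J}
|J(z)|^{2j}\,|F_j(z,s)|\le e^EM^{2mj}\qquad(|z|\le2R,\ |s|\le1).
\end{equation}

To remove $J$, let $|z|\le R$ and $R\ge|z_0|$, so that
$B(z,R)\subset B(z_0,3R)$. On the larger ball, $\log M-\log|J|$ is nonnegative
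and superharmonic. Its mean there is at most $\log M-\log|J(z_0)|\le2\log M$ for
large $R$. Hence the mean of $-\log|J|$ over $B(z,R)$ is at most
$2\cdot3^{2d}\log M$. The submean inequality for $\log|F_j|$ and \eqref{eq:J} now
give $|F_j(z,s)|\le e^E(M^C|s|)^j$, with $C=C(d,m)$. So $|F|\le2e^E$ for
$|z|\le R$ and $|s|\le\delta:=M^{-C}/2$.

For real $z$ and $|s|\le6R$, we have $\log|F|\le O(R^2)$ by \eqref{eq:tube}.
Lemma \ref{lem:cross} applies with $\Lambda=O(R^\alpha)$, and gives the estimate.
For polynomials, let $\beta\to0$.
\end{proof}

\subsection{A P\'olya type theorem in several variables}

We need the matrix spectral factorization theorem of Wiener and Masani
\cite{WM} (see also \cite{EJL}). A continuous, positive definite matrix function
$W$ on a circle equals $\Theta\Theta^*$ almost everywhere, where $\Theta$ is a
square matrix with entries in $H^2$ of the disc, and $\det\Theta$ is outer. In
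particular, $\Theta$ is bounded, and $\log|\det\Theta(0)|^2$ is the mean of
$\log\det W$.

\begin{thm}\label{thm:polya}
Let $f:\CC^d\to\CC^m$ be a real entire map of order less than one, with $Df$ of
rank $m$ somewhere. Suppose that $f$ is not a polynomial of degree at most two.
If $g\in\GG_m$ and $g\circ f$ has order at most $2$, then $g=0$.
\end{thm}

\begin{proof}
\emph{Case 1: $f$ is a polynomial of degree $n\ge3$.} Choose $v\in\R^d$ so that
$f(tv)$ has degree $n$ in $t$. Remove its constant and linear terms, leaving
$\gamma(t)=\sum_{j=2}^na_jt^j$, with $a_j\in\R^m$ and $a_n\ne0$. The removed
terms can be absorbed in $s$, so $g(\gamma(t)+s)$ has order at most $2$ by
Lemma \ref{lem:shift}. We claim that, for each fixed $C$,
\begin{equation}\label{eq:vert}
\log|g(\gamma(t)+s+\lambda a_n)|\le R^{2+o(1)}
\qquad(|t|\le R,\ |s|\le CR,\ |\lambda|\le CR^2).
\end{equation}
By the maximum principle we may take $|t|=R$. Set
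$\eta=\lambda/(nt^{n-1})=O(R^{3-n})$. Taylor's formula gives
\[
\gamma(t+\eta)-\gamma(t)-\lambda a_n
=O\big((|\eta|+|\eta|^2)R^{n-2}\big)=O(R),
\]
and \eqref{eq:vert} follows.

For $|w|\le1$, consider
\[
F(t_1,\dots,t_{n-1})=g\big(w+\gamma(t_1)+\dots+\gamma(t_{n-1})\big).
\]
If $|t|\le R^{1/(n-1)}$, then $\gamma(t)=t^na_n+O(R)$ and $|t|^n\le R^2$. So
\eqref{eq:vert} gives $\log|F|\le R^{2+o(1)}$ on each of the $n-1$ polydiscs with
one radius equal to $R$ and the others equal to $R^{1/(n-1)}$. By the three
circles theorem, the same bound holds when
\[
\max_i|t_i|\le R^\theta,\qquad
\theta=\frac1{n-1}\Big(1+\frac{n-2}{n-1}\Big).
\]

Let $p_j(\zeta)=\sum_i\zeta_i^j$ on $\CC^{n-1}$. The $n-2$ homogeneous equations
$p_2=\dots=p_{n-1}=0$ have a solution $\zeta$ with $\max_i|\zeta_i|=1$. Then
$p_n(\zeta)\ne0$. Otherwise $n-1$ consecutive power sums would vanish, which is
impossible by the Vandermonde determinant of the distinct nonzero $\zeta_i$.
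Since $F(t\zeta)=g(w+p_n(\zeta)t^na_n)$, we obtain
\[
\log|g(w+\lambda a_n)|\le R^{2+o(1)}
\qquad(|w|\le1,\ |\lambda|\le|p_n(\zeta)|R^{n\theta}).
\]
But $n\theta=2+(n-2)/(n-1)^2>2$, so $g=0$ by Lemma \ref{lem:long}.

\emph{Case 2: $f$ is not a polynomial.} Choose $v\in\R^d$ outside the zero sets
of all the nonzero homogeneous parts of $f$. Then $\gamma(t)=f(tv)-f(0)$ is not a
polynomial. By Lemma \ref{lem:shift}, there is $q$ such that, for large $r$,
\begin{equation}\label{eq:finite}
\log|g(\gamma(t)+s)|\le r^q\qquad(|t|\le r+1,\ |s|\le4).
\end{equation}
Let $S(r)$ be the mean of the subharmonic function $\psi=\log^+|\gamma'|$ on
$|t|=r$. We have $\psi\le3S(r)$ on $|t|\le r/2$, so $S(r)/\log r\to\infty$. Also
$S(r)=o(r)$, since the order is less than one. Hence there are arbitrarily large
$r$ with $S(6r/5)\le\frac65S(r)$. Fix such an $r$.

Let $h\ge\psi$ be the Poisson integral of $\psi$ in $|t|<6r/5$, and let $|t|=r$.
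For large $r$, Harnack's inequality gives $h\le\frac54h(t)$ on the disc of radius
$2$ about $t$. So $|\gamma''|\le e^{5h(t)/4}$ on the disc of radius $1$. With
$\mu(t)=e^{-5h(t)/8}\le1$, it follows that
\begin{equation}\label{eq:tangent}
|\gamma(t+\eta\mu(t))-\gamma(t)-\eta\mu(t)\gamma'(t)|\le1\qquad(|\eta|\le1).
\end{equation}
On $|t|=r$, set $W=I+\mu^2\gamma'(\gamma')^*$. Then
\[
\log\det W=\log(1+\mu^2|\gamma'|^2)\ge2\psi-\tfrac54h .
\]
The mean of the right side is $2S(r)-\frac54S(6r/5)\ge S(r)/2$. Factor
$W=\Theta\Theta^*$ as above. Then $|\det\Theta(0)|\ge e^{S(r)/4}$, so there is a
unit vector $u\in\CC^m$ for which $b=\Theta(0)u$ satisfies
$|b|\ge e^{S(r)/(4m)}$.

We also have $W=ZZ^*$ with the $m\times(m+1)$ matrix $Z=[\,I,\ \mu\gamma'\,]$.
So, almost everywhere on the circle, $\Theta$ and $Z$ map the respective unit
balls onto the same set. For $|\lambda|\le1$ we can therefore write
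$\lambda\Theta(t)u=x+\eta\mu(t)\gamma'(t)$ with $|x|,|\eta|\le1$. By
\eqref{eq:finite} and \eqref{eq:tangent}, if $|s|\le2$, the bounded holomorphic
function $t\mapsto g(\gamma(t)+s+\lambda\Theta(t)u)$ has boundary values of
modulus at most $\exp(r^q)$. At $t=0$ this gives
\[
\log|g(s+\lambda b)|\le r^q\qquad(|s|\le2,\ |\lambda|\le1).
\]

Since $g$ is real, the same holds with $\bar b$ in place of $b$. Thus, for
$|w|\le1$, we have $\log|g(w+\lambda_1b+\lambda_2\bar b)|\le r^q$ on the
polydiscs with radii $(1,|b|^{-1})$ and $(|b|^{-1},1)$. By the three circles
theorem, this also holds for $|\lambda_1|,|\lambda_2|\le|b|^{-1/2}$. Take
$\lambda_2=\pm\lambda_1$. One of $2\re b$ and $2\im b$ has length at least $|b|$,
so there is a unit vector $u_r\in\R^m$ with
\[
\log|g(w+\lambda u_r)|\le r^q\qquad(|w|\le1,\ |\lambda|\le e^{S(r)/(8m)}).
\]
As $S(r)/\log r\to\infty$, Lemma \ref{lem:long} gives $g=0$.
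\end{proof}

\subsection{The case when \texorpdfstring{$f$}{f} is quadratic}

We begin with a topological lemma.

\begin{lem}\label{lem:zero}
Let $Q$ be a homogeneous quadratic self-map of $\R^n$, $n\ge1$. If
$x\mapsto x+Q(x)$ is injective, then $Q(p)=0$ for some real $p\ne0$.
\end{lem}

\begin{proof}
Otherwise $|Q(x)|\ge c|x|^2$. Then $x+Q(x)$ is proper, and it is open by
invariance of domain, so it is bijective. By scaling, the equation
$\varepsilon x+Q(x)=w$ has exactly one solution for each $w$ and $\varepsilon>0$.
The solutions stay bounded as $\varepsilon\to0$, so $Q$ is onto. By Sard's
theorem, $Q$ has a regular value $w\ne0$, attained at two points $\pm x$. The
implicit function theorem now gives two solutions for small $\varepsilon$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (2)]
Identify $f$ with its entire extension, which is real. By Sard's theorem $Df$ has
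rank $m$ somewhere, so $d\ge m$. For $g\in\DD_f$ we have $g\circ f\in\GG_d$, with
$\kappa$ independent of $g$; this is all we use about $K$.
Theorem \ref{thm:polya} gives the last assertion of (2).

It remains to treat $f(x)=f(0)+Ax+Q(x)$ with $\DD_f$ dense, where $Q(x)=B(x,x)$
and $B$ is symmetric and bilinear. Suppose that $Df(x)v=0$ for real $x$ and
$v\ne0$. Then $f(x+tv)=f(x)+t^2Q(v)$. If $Q(v)=0$, all $g\in\DD_f$ vanish at
$f(x)$. If $Q(v)\ne0$, then $g(f(x)+\lambda Q(v))=O(e^{\kappa|v|^2|\lambda|})$,
and Lemma \ref{lem:type} applies. Both contradict density.

So $d=m$, and $Df$ is invertible on $\R^d$. The familiar identity
$f(x)-f(x')=Df(\frac{x+x'}2)(x-x')$ shows that $f$ is injective on $\R^d$. After
a translation in the target and a linear change of variables in the source, we
may assume $f(x)=x+Q(x)$. Suppose that $Q\ne0$, and set
\[
V=\operatorname{span}Q(\R^d),\qquad N=\{y\in V:B(y,\cdot)=0\}.
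\]
Note that $f(z+\lambda y)=f(z)+\lambda y$ for $y\in N$, $z\in\CC^d$,
$\lambda\in\CC$. Let $g\in\DD_f$, normalized so that $|g|\le1$ on $\R^d$.

\emph{Case 1: $N=V$.} Here the obstruction is a relative of Hardy's uncertainty
principle \cite{Har}. Take a real $v$ with $a=Q(v)\ne0$. Then
$tv+\lambda a=f(tv+(\lambda-t^2)a)$. By \eqref{eq:tube} for $g$ and for
$g\circ f$, there is $\kappa'$, independent of $g$, such that
\[
|g(tv+\lambda a)|\le C_g'\,e^{\kappa'|t|^2}
\qquad\text{if }\im\lambda=0\text{ or }\im\lambda=\im t^2 .
\]
The function $\max(0,\sin2\vartheta)$ is Lipschitz with mean $1/\pi$. So it
equals $\im\phi(e^{i\vartheta})$ for some $\phi$ in the disc algebra with
$\phi(0)=i/\pi$. For $x\in\R$ and $R\ge0$, apply the maximum principle to
$\zeta\mapsto g\big(R\zeta v+(x+R^2\phi(\zeta))a\big)$. We get
\[
|g((x+iR^2/\pi)a)|\le C_g'\,e^{\kappa'R^2}.
\]
Since $g$ is real, $g(\lambda a)=O(e^{\pi\kappa'|\lambda|})$ on $\CC$.
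Lemma \ref{lem:type} contradicts density.

\emph{Case 2: $N\ne V$.} The map $f$ preserves $V$, and it induces an injective
map of $V/N$. By Lemma \ref{lem:zero}, there is $p\in V\setminus N$ with
$Q(p)\in N$.

We first show that $g(s+\tau^2p)$ has order at most $2$ in $(s,\tau)$. If
$a=Q(v)$ with $v$ real, then $f(\tau v)=\tau v+\tau^2a$, so $g(s+\tau^2a)$ has
order at most $2$ by Lemma \ref{lem:shift}. Lemma \ref{lem:two}, with $\rho=R^4$
and $E=R^{4+o(1)}$, then gives, for each fixed $C$,
\begin{equation}\label{eq:real}
\log|g(w+\lambda a)|\le R^{2+o(1)}
\qquad(w\in\R^d,\ |w|\le CR^2,\ |\lambda|\le CR^2).
\end{equation}
Take a basis $a_1,a_2,\dots$ of $V$ consisting of such vectors, and set
\[
F_j(s,\tau_1,\dots,\tau_j)=g(s+\tau_1^2a_1+\dots+\tau_j^2a_j).
\]
The function $F_0=g$ has order at most $2$. If $F_{j-1}$ does, then so does
$F_j$, by Lemma \ref{lem:cross} with first variable $(s,\tau_1,\dots,\tau_{j-1})$,
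second variable $\tau_j$, and $\delta=1$. Indeed, on the first set of that lemma
$\tau_j^2a_j$ is absorbed in $s$, and on the second set \eqref{eq:real} applies.
Writing $p=\sum c_j^2a_j$ with $c_j\in\CC$, and taking $\tau_j=c_j\tau$, proves
the assertion.

Now define $\Phi:\CC\times\CC^d\to\CC^d$ by
\[
\Phi(\tau,z)=f\big(\tau^2p-\tau^4Q(p)+z\big)=\tau^2p+z+2\tau^2B(p,z)+Q(z).
\]
For $|\tau|\le R$ and $|z|\le R^{-2}$, we have $\Phi=\tau^2p+O(1)$, so
$\log|g\circ\Phi|\le R^{2+o(1)}$. For real $\tau$ and $|z|\le6R$, we have
$\log|g\circ\Phi|\le O(R^2)$ by \eqref{eq:tube} for $g\circ f$. By
Lemma \ref{lem:cross}, $g\circ\Phi$ has order at most $2$. But $\Phi$ is a real
polynomial map of rank $d$ at the origin, and it has degree $3$ because
$p\notin N$. Theorem \ref{thm:polya} gives $g=0$, again contradicting density.

Hence $Q=0$, and $f$ is an affine bijection. The converse was proved with
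part (3).
\end{proof}

\section{Kernel functions, and closable operators from non-affine maps}

We now compare closability with the condition on kernel functions in \cite{JST},
and then test the hypotheses of Theorem \ref{thm:main}. Here ``Gaussian'' refers
to the kernel $e^{-|x-x'|^2/2}$; other widths follow by scaling. The idea of
taking logarithms of kernel functions comes from \cite{GAJ}, where it is used for
bounded operators.

\begin{thm}\label{thm:sections}
Let $K$ and $L$ be Gaussian, and let $f:X\to\R^m$ be any map. Then
\begin{gather*}
L(f(\cdot),y)\in\HH_K\text{ for all }y\in\R^m\\
\Updownarrow\\
f(x)=Ax+b,\text{ with }A\text{ injective and }\|A\|<\sqrt2 .
\end{gather*}
\end{thm}

\begin{proof}
Assume the first condition, and let $G_y$ be the entire extension of
$L(f(\cdot),y)$. The meromorphic function $\Psi_y=e^{|y|^2/2}G_y/G_0$ equals
$e^{y\cdot f}$ on $X$. So $G_0\Psi_y^n$ is a multiple of $G_{ny}$, and is entire,
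for every $n\in\mathbb Z$. Hence $\Psi_y$ has neither zeros nor poles, and has an
entire logarithm. Thus $f$ extends to an entire map, and
$G_y=\exp(-\frac12(f-y)\cdot(f-y))$ on $\CC^d$.

Since $G_y$ has order at most $2$, this exponent is a polynomial of degree at
most $2$. Subtracting the exponents for different $y$ shows that $f$ is a
polynomial. As $|f|^2$ has degree at most $2$, we get $f(x)=Ax+b$. The matrix $A$
is injective because $G_0$ tends to $0$.

For any such $f$, the function $L(f(\cdot),y)$ is a positive multiple of a
translate of $e^{-|Ax|^2/2}$. It lies in $\HH_K$ exactly when
\[
\int_{\R^d}\exp\big(-\xi\cdot(A^TA)^{-1}\xi+|\xi|^2/2\big)\,d\xi<\infty,
\]
that is, when $\|A\|<\sqrt2$.
\end{proof}

\begin{rem}
Take $K=L$ Gaussian and $f(x)=2x$. Then
$\|K_{2x}-K_{2x'}\|^2\le4\|K_x-K_{x'}\|^2$, so the Lipschitz hypothesis of
\cite[Theorem 2.6]{JST} holds, and $T_f$ is closable. By the computation above,
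no $L_y$ belongs to $\dom(T_f^*)$. So, in the last assertion of that theorem, the
condition on kernel functions is sufficient for closability but is not necessary.
\end{rem}

\begin{thm}\label{thm:sharp}
Let $X=\R^d$. In each of the following cases, $T_f$ is closable and $f$ is not
affine.
\begin{enumerate}
\item \textup{(Order one.)} $K=L$ is Gaussian, $d\ge2$, $\varepsilon>0$, and $f$
rotates $(x_1,x_2)$ through the angle $\varepsilon x_d$, leaving any other
coordinates fixed.
\item \textup{(Slower spectral decay.)} $K=L$ has spectral density
$e^{-|\xi|^p}$ with $0<p<2$, $d\ge2$, and $f(x)=(x_1,x_2+x_1^2,x_3,\dots,x_d)$.
\item \textup{(Range of measure zero.)} $K$ and $L$ are Gaussian, $d=1$, $m=2$,
and $f(t)=(t,t^2)$.
\end{enumerate}
\end{thm}

\begin{proof}
We complexify the spaces, which does not affect the density of $\DD_f$. The
Gaussian RKHS then consists of the functions $e^{-z\cdot z/2}P(z)$, with $P$
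entire and $\int_{\CC^d}|P|^2e^{-|z|^2}<\infty$. Those with polynomial $P$ are
dense.

(1) We have $f(z)\cdot f(z)=z\cdot z$, and $P\circ f$ has exponential type for
every polynomial $P$. So $e^{-z\cdot z/2}P\in\DD_f$.

(2) Write $w=(w_1,w')$ and $\xi=(\xi_1,\xi')$. For $j\ge0$ and
$\chi\in C_c(\R^{d-1})$, set
\[
g(w)=w_1^je^{-w_1^2}\int\chi(\xi')e^{iw'\cdot\xi'}d\xi' .
\]
Then $g(f(x))=\int\chi(\xi')\,x_1^je^{-(1-i\xi_2)x_1^2}e^{ix'\cdot\xi'}d\xi'$. The
Fourier transforms of $g$ and $g\circ f$ have bounded support in $\xi'$ and are
$O(e^{-c\xi_1^2})$. Since $p<2$, we get $g\in\DD_f$. Suppose that a vector with
Fourier transform $\varphi$ is orthogonal to all these $g$. Then, for almost
every $\xi'$, all moments of $\xi_1\mapsto\varphi(\xi)e^{|\xi|^p-\xi_1^2/4}$
vanish. This function has an entire Fourier transform, so $\varphi=0$.

(3) Write $g\in\HH_L$ as $g(w)=\int g_\tau(w_1)e^{i\tau w_2}d\tau$, with
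$g_\tau\in\HH_K$. Up to a constant factor,
$\langle g,\psi\rangle_{\HH_L}
=\int\langle g_\tau,\psi_\tau\rangle_{\HH_K}e^{\tau^2/2}d\tau$.
For real $|\eta|<1/2$, the functions $h_{j,\eta}(t)=t^je^{-t^2/2-i\eta t^2}$,
$j\ge0$, lie in $\HH_K$ and depend continuously on $\eta$. For fixed $\eta$ they
span a dense subspace. Indeed, a vector orthogonal to them is orthogonal to all
$e^{\zeta t}h_{0,\eta}$, $\zeta\in\CC$. So it is orthogonal to all translates of
$h_{0,\eta}$, whose Fourier transform has no zeros.

Let $\psi\perp\DD_f$. For $I=(\tau_0-\frac12,\tau_0+\frac12)$ and
$\chi\in C_c(I)$, take $g_\tau=\chi(\tau)h_{j,\tau-\tau_0}$. Then
\[
g(t,t^2)=t^je^{-t^2/2+i\tau_0t^2}\int\chi ,
\]
so $g\in\DD_f$ if $\tau_0=0$ or $\int\chi=0$. The first choice gives
$\psi_\tau=0$ for almost every $|\tau|<1/2$. The second shows that each function
$e^{\tau^2/2}\langle h_{j,\tau-\tau_0},\psi_\tau\rangle$ is constant almost
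everywhere on $I$. So if $\psi_\tau$ vanishes on a subinterval of $I$, it
vanishes on $I$. Using overlapping intervals, we get $\psi=0$.
\end{proof}

\begin{rem}
In (1), the exponential type of $f$ is arbitrarily small and $Df(0)=I$. For
$d\ge3$, this $f$ is a volume preserving diffeomorphism. By (2), for the spectral
densities $e^{-|\xi|^p}$ and $d=m\ge2$, the conclusion of
Theorem \ref{thm:main} (2) holds precisely when $p\ge2$.

For $m\ge2$ we do not classify the closable $T_f$ outside the hypotheses of
Theorem \ref{thm:main} (2). In particular, we do not know whether closability
forces $f$ to be entire, or whether the condition on the range can be dropped
when $d\ge m$.
\end{rem}

\section{Applications to feedforward networks}\label{sec:nn}

By a network we mean a finite composition of affine maps and coordinatewise
activation functions. Call an activation \emph{piecewise polynomial} if it is
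locally a polynomial on a dense open subset of $\R$. This includes ReLU and its
powers, polynomials and splines. It also includes the activations $\min(x,c)$ and
the Cantor functions considered in \cite{JST}.

\begin{cor}
Let $K$ and $L$ be sub-Gaussian, and let $f:X\to\R^m$ be a network of any depth
and width. Suppose that $m=1$, or that the activations are piecewise polynomial
and $f(X)$ is not a null set. Then $T_f$ is closable if and only if $f$ is the
restriction of an affine bijection.
\end{cor}

\begin{proof}
The case $m=1$ is Theorem \ref{thm:main} (3). In the other case, $f$ is a
polynomial on some ball. To see this, suppose that the input to a neuron is a
polynomial on a ball. If the input is constant, so is the output. If not, its
range contains an interval, so it maps a smaller ball into an interval where the
activation is a polynomial. Now use induction over the neurons. If $T_f$ is
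closable, then $f$ is analytic by Theorem \ref{thm:main} (1). Hence it is a
polynomial on $X$, and part (2) applies.
\end{proof}

The same results bear on kernel methods for dynamical systems. On a Gaussian
RKHS, the Koopman operator of a logistic or H\'enon map is not densely defined.
The Koopman operator of each higher iterate has domain $\{0\}$. The assumption
in \cite{GAJ} that the kernel functions belong to the domain, if made for all
centers of a Gaussian kernel, forces affine dynamics by
Theorem \ref{thm:sections}. On the other hand, the maps in
Theorem \ref{thm:sharp} (1) fix the origin, and their Koopman domains contain all
derivatives of the kernel function there. So they are nonlinear examples that
meet the domain assumption of \cite[Theorem 1.4]{IHIK} for the Gaussian kernel.

\end{document}
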